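\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\T{{\mathbb T}}
\def\cov{{\rm cov}}
\def\ep{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Periodic covariance representations \\ on rational tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which probability measures on a flat torus admit a H\"offding-type
covariance representation with a finite signed mixing measure. On the circle, all
measures do. On every rational torus of dimension at least five, such measures
form a family with finitely many parameters. Each of them is a point mass, or a
wrapped Gaussian measure convolved with a signed measure on torsion points, or has
a trigonometric polynomial as its density. This fails on all rational tori of
dimension two, and on some of dimensions three and four. For unimodular lattices
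of rank at least five, we list the non-polynomial solutions. For the lattice
$\Z^n$, $n \geq 3$, we list all solutions: they are the point masses, the wrapped
Gaussian measures and the cardioid distributions.
\end{abstract}

\maketitle

\section{{\bf Covariance representations on flat tori}}

\noindent
A Gaussian measure $\mu$ on $\R^n$ with covariance matrix $\sigma^2 I$ satisfies
the identity
\begin{equation}
\cov_\mu(u,v) = \int\!\!\int \ip{\nabla u(x)}{\nabla v(y)}\,d\lambda(x,y)
\tag{1.1}
\end{equation}
with one finite measure $\lambda$ serving for all smooth $u,v$ with bounded
gradients. For $n=1$, this is a form of H\"offding's formula, and it is available
for any $\mu$ with finite variance. For $n \geq 2$, it characterizes these Gaussian
measures, by a theorem of Bobkov, G\"otze and Houdr\'e \cite{B-G-H}.

Bobkov and Duggal \cite{B-D} studied (1.1) for periodic functions of one variable.
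On the line, the marginals of $\lambda$ are multiples of $\mu$ for Gaussian $\mu$
only. They showed that in the periodic setting this can be arranged for every
$\mu$, if $\lambda$ is allowed to be signed. So, nothing remains on the circle of
this characterization of the normal law. Our aim is to find out what remains of
the multidimensional one.

Let $\Gamma$ be a lattice of full rank in $\R^n$, and let $m$ denote the uniform
distribution on the torus $\T = \R^n/\Gamma$. All densities on $\T$ are taken with
respect to $m$.

\vskip4mm
{\bf Definition.} A finite signed measure $\lambda$ on $\T \times \T$ is a mixing
measure for a probability measure $\mu$ on $\T$, if (1.1) is fulfilled for all
smooth $\Gamma$-periodic functions $u,v$. If a mixing measure exists, we say that
$\mu$ is admissible.

\vskip4mm
{\bf Question.} Which measures are admissible when $n \geq 2$? Do they have to be
Gaussian in some sense?

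\vskip4mm
The characteristic function of $\mu$ is defined on the dual lattice
$L = \Gamma^*$ by
$$
f(k) = \int_\T \chi_x(k)\,d\mu(x), \qquad \chi_x(k) = \exp(2\pi i \ip{k}{x}).
$$
As in \cite{B-G-H} and \cite[Section 8]{B-D}, one may test (1.1) on exponential
functions. Since trigonometric polynomials are dense in $C^1(\T)$, the
representation is equivalent to
\begin{equation}
f(k+l) - f(k)f(l) = -4\pi^2 \ip{k}{l}\, \hat\lambda(k,l), \quad k,l \in L,
\tag{1.2}
\end{equation}
where $\hat\lambda(k,l) = \int\!\!\int \chi_x(k)\chi_y(l)\,d\lambda(x,y)$. In
particular, it is necessary that
\begin{equation}
f(k+l) = f(k)f(l) \quad {\rm whenever} \ \ k,l \in L, \ \ip{k}{l} = 0.
\tag{1.3}
\end{equation}
For a random point $X$ with law $\mu$, this means that $\ip{k}{X}$ and
$\ip{l}{X}$, taken modulo 1, are independent for orthogonal $k$ and $l$.

The strength of (1.3) depends on the supply of orthogonal pairs in $L$. We consider
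rational tori, that is, those for which all inner products in $L$ become integers
after a dilation. Dilations and translations do not affect admissibility. Hence,
{\sl we assume throughout that $\ip{k}{l} \in \Z$ for all $k,l \in L$}. We write
$\det L$ for the Gram determinant of a basis of $L$.

By a wrapped Gaussian measure we mean the image on $\T$ of a normal law with mean
$a$ and covariance matrix $\sigma^2 I$, $\sigma>0$. Its characteristic function
\begin{equation}
\chi_a(k)\,\rho^{|k|^2}, \qquad \rho = \exp(-2\pi^2\sigma^2) \in (0,1),
\tag{1.4}
\end{equation}
satisfies (1.3). The main result is the following.

\vskip4mm
{\bf Theorem 1.1.} {\sl For every rational torus of dimension $n \geq 5$, there
exist positive integers $N$ and $R$ with the following property. A probability
measure $\mu$ is admissible, if and only if it satisfies $(1.3)$ and is of one of
three types:

\vskip1mm
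$a)$ $\mu$ is a point mass;

$b)$ $\mu = \gamma * \nu$, where $\gamma$ is a wrapped Gaussian measure and $\nu$
is a signed measure on the finite group $N^{-1}\Gamma/\Gamma$;

$c)$ $\mu$ has a density which is a trigonometric polynomial, with $f(k) = 0$ for
$|k| > R$.

\vskip1mm
\noindent
Moreover, two admissible measures coincide, once their characteristic functions
agree for $|k| \leq R$.}

\vskip4mm
Thus, although no regularity is assumed, an admissible measure in these dimensions
is a point mass or has a real analytic density. The bound $n \geq 5$ cannot be
lowered (Theorem 6.1).

The factor $\nu$ cannot be removed either. Given a prime $p$, take
$L = \Z \oplus \sqrt{p}\,\Z^{n-1}$, and let $\nu$ be any probability measure on the
points $(r/p,0,\dots,0)$, $0 \leq r < p$. If $k$ and $l$ are orthogonal, then $p$
divides $k_1$ or $l_1$. Since $\hat\nu(k)$ depends only on $k_1$ modulo $p$, it
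satisfies (1.3), and $\gamma * \nu$ is admissible (Proposition 3.1). In particular,
the number of parameters is not bounded in terms of the dimension.

On real inner product spaces, (1.3) and its additive version are classical
functional equations; see Gudder and Strawther \cite{G-S}, Brzd\c{e}k \cite{Br}, and
the survey by Sikorska \cite{Si}. The arguments there rely on rescaling vectors,
which is not possible in a lattice. On groups, the independence of a fixed pair of
linear forms has been studied in detail; see Baryshnikov, Eisenberg and Stadje
\cite{B-E-S} for the circle, and the book by Feldman \cite{F}. Convolutions of
Gaussian measures with signed measures on a subgroup of order two are known to
appear in that theory, cf. Feldman and Myronyuk \cite{F-M}. We are not aware of an
earlier treatment of the full system (1.3) on integral lattices. The proof of
Theorem 1.1 uses the arithmetic of quadratic forms and is given in Sections 7--8.

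\section{{\bf Unimodular and cubic lattices}}

\noindent
For some lattices, the description can be made explicit. Recall that $L$ is
unimodular if $\det L = 1$, that is, $L = \Gamma$. It is even if $|k|^2$ is even
for all $k \in L$, as is the case for $E_8$ and the Leech lattice.

\vskip4mm
{\bf Theorem 2.1.} {\sl Let $L$ be unimodular, $n \geq 5$. Suppose that a
probability measure $\mu$ is not a point mass and does not have a trigonometric
polynomial as its density. Then $\mu$ is admissible, if and only if it is a wrapped
Gaussian measure, or $L$ is even and
\begin{equation}
f(k) = \chi_a(k)\,\tau^{|k|^2/2} \quad {\sl for \ some} \ \ a \in \T, \ \
-1 < \tau < 0.
\tag{2.1}
\end{equation}}

The second case does occur on every even unimodular lattice, since (2.1) defines
a probability density as long as $\sum_{k \neq 0} |\tau|^{|k|^2/2} \leq 1$. This
density is not wrapped Gaussian. Indeed, $\ip{k}{l} = 1$ for some $k,l \in L$, so
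that $(-1)^{|k|^2/2}$ is not a character. The example also shows that signed
measures are needed in Theorem 1.1: in any representation of type $b)$ we would
have $|\hat\nu| \equiv 1$, and a positive $\nu$ would be a point mass.

On the standard torus, the polynomial solutions can be found as well, and three
dimensions are enough.

\vskip4mm
{\bf Theorem 2.2.} {\sl For $n \geq 3$, the admissible measures on $\R^n/\Z^n$ are
the point masses, the wrapped Gaussian measures, and the cardioid distributions
with densities
\begin{equation}
1 + b\cos\big(2\pi (x_i - \theta)\big), \qquad 0 \leq b \leq 1, \ \
\theta \in \R, \ \ 1 \leq i \leq n.
\tag{2.2}
\end{equation}}

We prove Theorem 2.2 in Section 5 and Theorem 2.1 in Section 9. First let us see
when a solution of (1.3) really has a mixing measure.

\section{{\bf Mixing measures for smooth densities}}

\noindent
For smooth densities, the necessary condition is sufficient. The assertions about
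marginals and positivity below are counterparts of Theorem 5.1 and Corollary 7.1
of \cite{B-D}.

\vskip4mm
{\bf Proposition 3.1.} {\sl Suppose that $\mu$ has a $C^\infty$-smooth density
$\varphi$ and satisfies $(1.3)$. Then, for any $c \in \R$, it has a mixing measure
with both marginals equal to $c\mu$. If $\min \varphi > \frac{1}{2}$ and $c$ is
large enough, this measure may be chosen positive. Without the constraint on the
marginals, a positive mixing measure exists as soon as $\min \varphi > 0$.}

\vskip4mm
{\bf Proof.} We separate the singular part of the solution by means of the heat
kernel, as in Ewald's summation. For $k,l \in L$, put
$$
j = k+l, \qquad A = -4\pi^2\ip{k}{l} = \pi^2\big(|k-l|^2 - |j|^2\big), \qquad
T_j = \frac{1}{1+|j|^2}.
$$
Since $f$ decays faster than any power, the real trigonometric polynomials
$$
P_t(x) = \sum_{j:\ T_j \geq t} f(j)\,e^{\pi^2 t|j|^2}\chi_x(-j),
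\quad 0 < t \leq 1,
$$
are uniformly bounded and converge uniformly to $\varphi$ as $t \to 0$.

Let $S$ be uniformly distributed on $\T$, and let $Z_t$ be an independent centered
normal vector with covariance matrix $\frac{t}{2}\,I$. Define a finite signed
measure $\lambda_1$ by
\begin{equation}
\lambda_1(E) = \int_0^1 {\mathbb E}\,\big[P_t(S)\,1_E(S+Z_t,S-Z_t)\big]\,dt.
\tag{3.1}
\end{equation}
Then $\hat\lambda_1(k,l) = f(j)\int_0^{T_j} e^{-tA}\,dt$, so that
$A\,\hat\lambda_1(k,l) = f(j)\,(1 - e^{-T_jA})$. Next, put
$$
r(k,l) = \frac{f(j)\,e^{-T_jA} - f(k)f(l)}{A} \quad {\rm if} \ A \neq 0,
$$
and $r(k,l) = 0$ otherwise. Since $|A| \geq 1$ whenever $A \neq 0$,
$$
\sum_{k,l} |r(k,l)| \, \leq \,
e^{\pi^2} \sum_{j \in L} |f(j)| \sum_{w \in L} e^{-\pi^2 T_j|w|^2} +
\Big(\sum_{k \in L} |f(k)|\Big)^2.
$$
The sum over $w$ is $O(T_j^{-n/2})$, so the right-hand side is finite. Hence
$r = \hat\lambda_2$ for a signed measure $\lambda_2$ with a continuous density.
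The symmetric measure $\lambda = \lambda_1 + \lambda_2$ satisfies (1.2) when
$A \neq 0$. When $A = 0$, both sides of (1.2) vanish by (1.3). Thus, $\lambda$ is
a mixing measure.

The law of $(S+Z_t,S-Z_t)$ has uniform marginals, so the marginal $\Lambda$ of
$\lambda$ has a bounded density. This law has the density
$\sum_k e^{-4\pi^2t|k|^2}\chi_{x-y}(k)$, which is uniformly bounded for
$t \geq t_0 > 0$. If $\min\varphi > 0$, choose $t_0$ so that $P_t \geq 0$ for
$t < t_0$. Then (3.1) shows that $\lambda + C\,m \otimes m \geq 0$ for some
constant $C$.

Gradients of periodic functions have mean zero under $m$. Hence one may add to
$\lambda$ any product measure having $m$ as a factor, and the last assertion
follows. For the same reason, as in \cite{B-D},
$$
\lambda - \Lambda \otimes m - m \otimes \Lambda + \Lambda(\T)\,m \otimes m
+ c\,(\mu \otimes m + m \otimes \mu - m \otimes m)
$$
is a mixing measure. Its marginals are equal to $c\mu$. The last term has density
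$c\,(\varphi(x) + \varphi(y) - 1)$, so the whole sum is positive for large $c$,
if $\min\varphi > \frac{1}{2}$.
\qed

\section{{\bf Discrete distributions}}

\noindent
The measure $\nu$ in the example of Section 1 satisfies (1.3) by itself, without
a Gaussian factor. However, solutions of this kind have no finite mixing measure,
unless they are degenerate. Let us call a function on $L$ periodic modulo $N$, if
it is invariant under translations by $NL$.

\vskip4mm
{\bf Proposition 4.1.} {\sl Let $n \geq 2$. If $\mu$ is admissible and
$f = \chi_a g$, where $g$ is periodic modulo some $N$, then $\mu$ is a point mass.}

\vskip4mm
{\bf Proof.} After a translation, $f = g$. If $\mu$ is not a point mass, then
$|f(j)| < 1$ for some $j \in L$. Take a non-zero $h \in L$ orthogonal to $j$, put
$\alpha = |j|^2$, $\beta = |h|^2$, and define vectors in $NL$ by
$$
k_s = N(\beta s\, j + \alpha h), \qquad l_s = N\beta\,(s\,j - s^2 h),
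\qquad s = 1,2,\dots
$$
They satisfy $\ip{j}{k_s} = \ip{j}{l_s}$ and
$\ip{k_s}{l_t} = N^2\alpha\beta^2\, t(s-t)$. Therefore, for any non-empty finite
set $J$ of indices and any positive integers $r_s$, (1.2) and the periodicity give
\begin{equation}
\hat\lambda\Big(j + \sum_{s \in J} r_sk_s,\, -j + \sum_{s \in J} r_sl_s\Big) =
\frac{c_0}{1 + N^2\beta^2 \sum_{s<t} (s-t)^2\, r_sr_t},
\tag{4.1}
\end{equation}
where the last sum runs over $s,t \in J$, and
$c_0 = (1 - |f(j)|^2)/(4\pi^2\alpha) > 0$.

We now use Wiener's averaging argument. Consider the complex measure
$d\omega = \chi_{x-y}(j)\,d\lambda(x,y)$, the characters
$z_s(x,y) = \chi_x(k_s)\chi_y(l_s)$, and the sets $E_s = \{z_s = 1\}$. The
left-hand side of (4.1) is $\int \prod_{s \in J} z_s^{r_s}\,d\omega$. Average over
$1 \leq r_s \leq Q$ and let $Q \to \infty$. The averages of $z_s^r$ converge
boundedly to the indicator of $E_s$, so we get
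$$
\omega(E_s) = c_0, \qquad
\omega\Big(\bigcap_{s \in J} E_s\Big) = 0 \quad {\rm if} \ \ |J| \geq 2.
$$
By the inclusion-exclusion formula, $\omega(E_1 \cup \dots \cup E_s) = sc_0$ for
every $s$. This is impossible, since $\lambda$ has finite total variation.
\qed

\section{{\bf Square sublattices and proof of Theorem 2.2}}

\noindent
On a plane square sublattice, (1.3) contains the Kac--Bernstein equation for the
circle, whose solutions are known (cf. \cite{B-E-S}, \cite{F}). We include a proof
of the version that we need. Put $\ep(x) = 0$ for even and $\ep(x) = 1$ for odd
integers $x$. Note that always $f(0) = 1$ and $f(-k) = \overline{f(k)}$.

\vskip4mm
{\bf Lemma 5.1.} {\sl Let a characteristic function $f$ satisfy $(1.3)$, and let
$h,h' \in L$ be orthogonal vectors of the same positive length. Then one of the
following holds.

\vskip1mm
$1)$ One of the functions $f(xh)$, $f(xh')$ vanishes for all integers $x \neq 0$.

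$2)$ There is an odd $d \geq 1$ such that $f(xh + yh') = 0$ unless $d$ divides both
$x$ and $y$, and
\begin{equation}
f(dxh + dyh') = e^{2\pi i(\theta x + \theta' y)}\, r^{x^2+y^2}\,
\kappa^{\ep(x) - \ep(y)}, \quad x,y \in \Z,
\tag{5.1}
\end{equation}
with some $\theta,\theta' \in \R$, $0 < r \leq 1$, $\kappa > 0$.

\vskip1mm
\noindent
In particular, if $|f(h)| = |f(h')| \neq 0$, then
$f(xh) = e^{2\pi i\theta x}\,|f(h)|^{x^2}$ for all $x \in \Z$.}

\vskip4mm
{\bf Proof.} Put $\xi(x) = f(xh)$ and $\eta(y) = f(yh')$, so that
$f(xh+yh') = \xi(x)\eta(y)$. Since $t(h+h')$ and $s(h'-h)$ are orthogonal,
\begin{equation}
\xi(t-s)\,\eta(t+s) = \xi(t)\eta(t)\,\xi(-s)\eta(s), \quad t,s \in \Z.
\tag{5.2}
\end{equation}
The left-hand side is non-zero exactly when $t$ and $s$ both belong to the
symmetric set $D = \{t: \xi(t)\eta(t) \neq 0\}$. Using this for $s$ and $-s$, we
see that $D$ is a subgroup of $\Z$.

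If $D = \{0\}$, then $\xi(x)\eta(y) = 0$ for all $(x,y) \neq (0,0)$ with $x,y$ of
equal parity. So, both functions vanish at non-zero even integers, and one of them
vanishes at all odd integers. This is case 1).

Let $D = d\Z$, $d \geq 1$. If $d$ were even, (5.2) with $t = s = d/2$ would give
$d/2 \in D$. Hence $d$ is odd. If $\xi(x) \neq 0$, choose $y \in \{0,d\}$ with the
parity of $x$, and write $x = t-s$, $y = t+s$. Then $t,s \in D$, so that $x \in D$.
Similarly, $\eta$ vanishes outside $D$. Finally, (5.2) with $s = \pm d$ determines
$\xi$ and $\eta$ on $D$ recursively from $\xi(d)$ and $\eta(d)$. The functions
$$
\xi(dx) = e^{2\pi i\theta x}\,r^{x^2}\kappa^{\ep(x)}, \qquad
\eta(dy) = e^{2\pi i\theta' y}\,r^{y^2}\kappa^{-\ep(y)}
$$
solve (5.2) on $D$, and the parameters can be adjusted to these two initial values.
This gives (5.1), and $r \leq 1$ since $f$ is bounded. Under the last assumption
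of the lemma, $d = \kappa = 1$.
\qed

\vskip4mm
{\bf Proof of Theorem 2.2.} Let $\mu$ be admissible, and let $e_1,\dots,e_n$ be
the standard basis. By (1.3), $f(k) = f_1(k_1)\cdots f_n(k_n)$ with
$f_i(x) = f(xe_i)$.

Write an integer $x \geq 2$ as $x = sp$ with $p$ prime. Since $p$ is not a square,
Lagrange's four-square theorem gives $p = p_1 + p_2$, where $p_1,p_2$ are positive
sums of two squares. Their product is also of this form, say $p_1p_2 = y^2+z^2$.
The vectors $s(p_1,y,z,0,\dots,0)$ and $s(p_2,-y,-z,0,\dots,0)$ are orthogonal and
add up to $xe_1$. Hence
\begin{equation}
f_1(x) \neq 0 \ \Longrightarrow \ f_1(sp_1)\,f_2(sy)\,f_3(sz) \neq 0,
\tag{5.3}
\end{equation}
where $0 < sp_1 < x$ and $(y,z) \neq (0,0)$. By descent, $f_1(1) = 0$ implies that
$f_1(x) = 0$ for all $x \neq 0$. The same is true for every $f_i$.

Suppose that at most one of the numbers $f_i(1)$ is non-zero, say $f_i(1) = 0$ for
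$i \geq 2$. Then (5.3) gives $f_1(x) = 0$ for $|x| \geq 2$, and $\mu$ has a density
of the form (2.2).

Otherwise, we may assume that $f_1(1)f_2(1) \neq 0$. The decomposition
$2e_i = (e_i+e_j) + (e_i-e_j)$ yields $f_i(2) = f_i(1)^2\,|f_j(1)|^2$ for all
$j \neq i$. Using this with $i = 1,2$ and recalling that $n \geq 3$, we see that
all $|f_j(1)|$ are equal to one number $\rho \in (0,1]$. By Lemma 5.1,
$f(k) = \chi_a(k)\rho^{|k|^2}$. So, $\mu$ is wrapped Gaussian or a point mass.

Conversely, $\lambda = 0$ is a mixing measure for a point mass. The density (2.2)
satisfies (1.3), since both sides vanish for non-zero orthogonal $k,l \in \Z^n$.
It remains to apply Proposition 3.1 to (1.4) and (2.2).
\qed

\section{{\bf Low dimensions}}

\noindent
In dimensions below five, the admissible measures may depend on infinitely many
parameters.

\vskip4mm
{\bf Theorem 6.1.} {\sl Let $L$ be any integral lattice of rank $2$, or let
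$L = \Z^2 \oplus \sqrt{3}\,\Z^{n-2}$ with $n = 3$ or $4$. Let $j$ be a shortest
non-zero vector of $L$. There is a prime $p$ such that every $C^\infty$-smooth
probability density of the form
$$
1 + \sum_{s=0}^\infty b_s \cos\big(2\pi p^s \ip{j}{x}\big)
$$
defines an admissible measure.}

\vskip4mm
For example, $b_s = 2^{-s^2-1}$ gives a density which is not analytic. Thus, both
assertions of Theorem 1.1 fail on these tori.

\vskip4mm
{\bf Proof.} We claim that, for a suitable prime $p$ and all $k,l \in L$,
\begin{equation}
\ip{k}{l} = 0, \ \ k+l \in pL \ \Longrightarrow \ k,l \in pL.
\tag{6.1}
\end{equation}
Under these assumptions, $|k|^2 = \ip{k}{k+l}$ is divisible by $p$. For $n=2$,
choose an odd prime $p$ modulo which $-\det L$ is a quadratic non-residue. Then
the form $|k|^2$ has no non-trivial zero modulo $p$, and (6.1) follows.

For $n = 4$, take $p=3$ and write $|k|^2 = k_1^2+k_2^2+3(k_3^2+k_4^2)$ with
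integers $k_i$. First we get that 3 divides $k_1$ and $k_2$. Then
$\ip{k}{L} \subset 3\Z$, so that 9 divides $|k|^2 = \ip{k}{k+l}$. Hence 3 divides
$k_3$ and $k_4$ as well. For $n=3$, omit $k_4$.

Since $j$ is shortest, it is not a sum of two non-zero orthogonal lattice vectors.
By (6.1), neither is $\pm p^sj$. Hence $f(k+l) = 0$ for non-zero orthogonal $k,l$.
Also $f(k)f(l) = 0$, since $f$ is supported on a line. So, (1.3) holds, and
Proposition 3.1 applies.
\qed

\vskip4mm
On the square torus, one can solve (1.3) completely. Denote by $\mathcal S$ the
set of positive integers, including 1, all of whose prime factors are congruent
to 3 modulo 4.

\vskip4mm
{\bf Theorem 6.2.} {\sl Every admissible measure on $\R^2/\Z^2$, other than a
point mass, is of one of two types:

\vskip1mm
$a)$ for $i=1$ or $i=2$, the function $f$ is supported on
$\{0\} \cup \{\pm x e_i: x \in \mathcal S\}$;

$b)$ for some $d \in \mathcal S$, the function $f$ is supported on $d\Z^2$ and is
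given there by $(5.1)$ with $h = e_1$, $h' = e_2$ and $r<1$.

\vskip1mm
\noindent
All probability measures of type $b)$ are admissible, and so are those of type
$a)$ which have a $C^\infty$-smooth density.}

\vskip4mm
{\bf Proof.} A positive integer $x \notin \mathcal S$ has a prime factor which is
a sum of two squares, so $x = s(y^2+z^2)$ with positive integers $s,y,z$. By (1.3),
$$
f(x,0) = f(sy^2,syz)\,f(sz^2,-syz), \qquad 0 < sy^2 < x.
$$
In case 1) of Lemma 5.1, $f$ is supported on a coordinate axis, say the first one,
and the last equality gives $a)$. In case 2), the same equality with $x=d$ shows
that $d \in \mathcal S$. The value $r=1$ is excluded by Proposition 4.1.

Conversely, (6.1) holds in $\Z^2$ for all primes $p \equiv 3$ modulo 4. Hence,
for $d \in \mathcal S$, the sum of two orthogonal vectors lies in $d\Z^2$ only
when both of them do. For type $a)$, (1.3) follows as in Theorem 6.1. For type
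$b)$, it remains to check that $\ep(k_1) - \ep(k_2)$ is additive on orthogonal
pairs. Modulo 2, either one of the two vectors is zero, or the pair is
$(1,0),(0,1)$, or it is $(1,1),(1,1)$. Additivity is clear in each case. Now apply
Proposition 3.1.
\qed

\section{{\bf Lattice vectors of a given length}}

\noindent
We now prepare the proof of Theorem 1.1. It uses three known facts about a
positive definite quadratic space $W$ over $\Q$.

\vskip2mm
(A) If $\dim W \geq 4$, every positive rational number is of the form $|w|^2$,
$w \in W$. This is a consequence of the Hasse--Minkowski theorem
\cite[\S 66]{O}.

\vskip1mm
(B) Consider the lattices of full rank in $W$ on which $|w|^2$ is integer-valued.
Each of them is contained in a maximal one. The maximal ones form a single genus,
and hence fall into finitely many isometry classes \cite[\S\S 82, 102, 103]{O}.

\vskip1mm
(C) Let $\dim W \geq 5$, let $K$ be a lattice of full rank in $W$, and let
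$v \in W$. Put $K_p = K \otimes \Z_p$, where $\Z_p$ is the ring of $p$-adic
integers. Every sufficiently large integer which is a value of $|w|^2$ on $v+K_p$
for all primes $p$ is a value of $|w|^2$ on $v+K$. For this version of
Tartakowsky's theorem, see Chan and Oh \cite[Theorem 4.9]{C-O}.

\vskip4mm
{\bf Lemma 7.1.} {\sl For any integral Euclidean lattice $K$ of rank at least $4$,
there is an integer $B_0 \geq 1$ such that every positive multiple of $B_0$ is of
the form $|w|^2$, $w \in K$.}

\vskip4mm
{\bf Proof.} Let $K^{(1)},\dots,K^{(t)}$ represent the classes of maximal lattices
in $W = \Q K$. Choose an integer $s \geq 1$ with $sK^{(i)} \subset K$ for all $i$.
By (A), any positive integer $b$ is equal to $|w|^2$ for some $w \in W$. The form
is integer-valued on $\Z w \oplus (K \cap w^\perp)$, so $w$ belongs to a maximal
lattice. Hence $b$ is a squared length in some $K^{(i)}$, and $s^2b$ is a squared
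length in $K$. Take $B_0 = s^2$.
\qed

\vskip4mm
The next lemma is exactly what fails in the examples of Theorem 6.1.

\vskip4mm
{\bf Lemma 7.2.} {\sl Let $n \geq 5$. For any integer $M \geq 1$, there is $R$ such
that every $j \in L$ with $|j| > R$ is a sum of two non-zero orthogonal vectors
$k \in ML$ and $l \in L$.}

\vskip4mm
{\bf Proof.} Fix a prime $q$ not dividing $2M\det L$, and put $b = |j|^2$. Modulo
$q$, the quadratic form is non-degenerate and can be diagonalized. A non-degenerate
binary form takes all values modulo $q$, so the congruence $|w|^2 \equiv b$ has at
least $q^{n-2} > 3$ solutions in $L/qL$. Choose one different from $0$ and
$\pm j$. Being non-zero, it lifts by Hensel's lemma to a vector $w_q \in L_q$ with
$|w_q|^2 = b$.

Take $v \in L$ congruent to $j$ modulo $2M$ and to $w_q$ modulo $q$, and put
$K = 2MqL$. The coset $v + K_p$ contains $j$ for $p \neq q$, and contains $w_q$ for
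$p=q$. There are only finitely many cosets of $K$ in $L$. Hence, by (C), there is
$R$ depending only on $L$ and $M$ such that, for $|j|>R$, some $w \in v+K$ has
length $|j|$. By construction, $w \in j + 2ML$ and $w \neq \pm j$. It remains to
put $k = (j-w)/2$ and $l = (j+w)/2$.
\qed

\section{{\bf Proof of Theorem 1.1}}

\noindent
The sufficiency follows from Proposition 3.1, the case of a point mass being
trivial. For the necessity, we show that a characteristic function $f$ satisfying
(1.3) is Gaussian, possibly degenerate, on a fixed sublattice, and then return to
the whole of $L$. The integers $B,M,N,R$ below depend on $L$ only.

\vskip2mm
{\bf Step 1.} We start with a standard device from the theory of orthogonally
additive functions, cf. \cite{G-S}, \cite{Si}. If $j,w \in 2L$ have equal length,
then $k = (j+w)/2$ and $l = (j-w)/2$ are orthogonal vectors of $L$. Hence
$$
|f(j)| = |f(k)|\,|f(l)| = |f(k)|\,|f(-l)| = |f(w)|.
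$$
Thus, $|f(j)| = F(|j|^2)$ on $2L$ for some function $F$.

Fix a non-zero $h \in L$. The lattice $K = 2L \cap h^\perp$ has rank
$n-1 \geq 4$; let $B_0$ be given for it by Lemma 7.1. Put $h_0 = 2B_0h$ and
$B = |h_0|^2$, which is an even multiple of $B_0$. For each $s \geq 1$, choose
$w_s \in K$ with $|w_s|^2 = sB$. Then
$$
F((s+1)B) = |f(w_s + h_0)| = F(sB)\,F(B),
$$
so that $F(sB) = F(B)^s$. With $\rho = F(B)^{1/B} \in [0,1]$, we obtain
\begin{equation}
|f(k)| = \rho^{|k|^2}, \quad k \in BL, \ k \neq 0.
\tag{8.1}
\end{equation}

{\bf Step 2.} Take an orthogonal basis $h_1,\dots,h_n$ of $\Q L$. By (A), for
each $i$ there is $h_i' \in \Q L$ orthogonal to $h_i$ and of the same length.
Multiplying by a common integer, we may assume that all these vectors lie in $BL$.
Choose $M \geq 1$ such that
$$
ML \subset \Z h_1 + \dots + \Z h_n \subset BL,
$$
and let $R$ be an integer as in Lemma 7.2 for this $M$.

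If $|j| > R$, then $f(j) = f(k)f(l)$, where $k$ and $l$ are shorter than $j$. By
induction on $|j|^2$, the values of $f$ in the ball of radius $R$ determine $f$.
This is the last assertion of the theorem. Moreover, $k$ may be taken in
$ML \setminus \{0\}$. Hence, if $\rho = 0$, then $f(j) = 0$ for $|j|>R$ by (8.1),
and $\mu$ is of type $c)$.

Now let $\rho>0$. By (8.1) and Lemma 5.1,
$f(xh_s) = e^{2\pi i\theta_s x}\rho^{|xh_s|^2}$ for all $x \in \Z$ and
$s = 1,\dots,n$. Put $a = \sum_s \theta_s h_s/|h_s|^2$, and define $g$ on $L$ by
\begin{equation}
f(k) = \chi_a(k)\,\rho^{|k|^2} g(k).
\tag{8.2}
\end{equation}
The function $g$ satisfies (1.3) and equals 1 on each $\Z h_s$. Hence $g=1$ on
$ML$, and therefore
\begin{equation}
g(j+l) = g(j) \quad {\rm whenever} \ \ j \in L, \ l \in ML, \ \ip{j}{l} = 0.
\tag{8.3}
\end{equation}

{\bf Step 3.} Put $P = M\det L$ and $N = P^2$. We claim that $g$ is periodic
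modulo $N$. Given $j,b \in L$, we join $j$ to $j' = j + Nb$ by three moves of the
form (8.3).

Let $U$ be the intersection of $L$ with the linear span of $j$ and $b$. A basis of
$U$ extends to a basis of $L$ by adding at least two vectors; let $b_1,b_2$ be two
of them. Choose coprime integers $x,y$ such that $w = xb_1 + yb_2$ is orthogonal
to $j$. By the coprimality, there is a linear form $L \to \Z$ which vanishes on $U$
and equals 1 at $w$. It is the inner product with some $w^* \in \Gamma$. Since
$(\det L)\,\Gamma \subset L$, we have $Pw^* \in ML$.

For an integer $c$, put
$$
j'' = j + Pw, \qquad z = j' + cPw^*.
$$
As $\ip{j}{w} = 0$ and $\ip{j'}{w^*} = 0$, (8.3) gives $g(j'') = g(j)$ and
$g(z) = g(j')$. Furthermore, the vector $z - j'' = P^2b + cPw^* - Pw$ belongs to
$ML$, and
$$
\ip{z-j''}{j''} = P^2\big(\ip{b}{j''} + c - |w|^2\big).
$$
This vanishes for $c = |w|^2 - \ip{b}{j''}$. With this choice, $g(z) = g(j'')$ by
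(8.3), and the claim follows.

\vskip2mm
{\bf Step 4.} The group $L/NL$ is dual to $N^{-1}\Gamma/\Gamma$. Hence
$g = \hat\nu$ for a complex measure $\nu$ on the latter group, and $\nu$ is real
because $g(-k) = \overline{g(k)}$. If $\rho<1$, (8.2) says that $\mu$ is of type
$b)$. If $\rho=1$ and $\mu$ is admissible, it is a point mass by Proposition 4.1.
\qed

\section{{\bf Proof of Theorem 2.1}}

\noindent
The functions (1.4) and (2.1) satisfy (1.3), so the sufficiency follows from
Proposition 3.1. Conversely, by Theorem 1.1, $f$ has the form (8.2) with
$0<\rho<1$, where $g$ is periodic modulo $N$, satisfies (1.3), and
$g(0) = 1$, $g(-k) = \overline{g(k)}$. We need to show that either $g$ is a
character of $L$, or $L$ is even and $g(k)(-1)^{|k|^2/2}$ is a character. The
character can then be absorbed in $\chi_a$, and we arrive at (1.4), or at (2.1)
with $\tau = -\rho^2$.

\vskip2mm
{\bf Step 1.} Put $\widehat\Z = \prod_p \Z_p$ and $\widehat L = \prod_p L_p$, with
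the inner product taking values in $\widehat\Z$. Since
$\widehat L/N\widehat L = L/NL$, we may regard $g$ as a function on $\widehat L$.
Let us check that (1.3) remains valid there.

Let $k,l \in \widehat L$ be orthogonal. Write $k = dk_0$, where
$d \in \widehat\Z$, and $k_0$ is orthogonal to $l$ and primitive in every $L_p$.
(If the component of $k$ at $p$ is zero, take there $d=0$ and any primitive vector
orthogonal to $l$.) Choose $d' \in \Z$, $l' \in L$ and a primitive vector
$k' \in L$ which are congruent to $d$, $l$ and $k_0$ modulo $N$. Then
$\ip{k'}{l'} = cN$ with $c \in \Z$. By the unimodularity, $\ip{k'}{k^*} = 1$ for
some $k^* \in L$. The vectors $d'k'$ and $l' - cNk^*$ of $L$ are orthogonal and
congruent to $k$ and $l$ modulo $N$. Hence $g(k+l) = g(k)g(l)$.

\vskip2mm
{\bf Step 2.} For every prime $p$, including $p=2$, a unimodular $\Z_p$-lattice of
rank at least 5 has a hyperbolic plane as an orthogonal summand
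\cite[92:1, 93:18]{O}. Thus,
$$
\widehat L = \widehat\Z h \oplus \widehat\Z h' \oplus K, \qquad
|h|^2 = |h'|^2 = 0, \quad \ip{h}{h'} = 1,
$$
where $K$ is orthogonal to $h,h'$ and is unimodular of rank $n-2 \geq 3$. By (1.3),
the functions $g(xh)$ and $g(yh')$ are characters of $\widehat\Z$. Dividing $g$ by
a character of $\widehat L$, we may assume that both are identically 1.

Put $G(x,y) = g(xh+yh')$. The vectors $h+yh'$ and $h-yh'$ are orthogonal, so
$G(1,y)\,G(1,-y) = g(2h) = 1$. In particular, $G(1,y) \neq 0$. If $k,l \in K$ and
$xy = -\ip{k}{l}$, then $k+xh$ is orthogonal to $l+yh'$, which gives
$$
g(k)\,g(l) = g(k+l)\,G(x,y).
$$
Taking $l=-k$ and $x=1$, we see that $g$ has no zeros on $K$. Since $\ip{k}{l}$
takes all values in $\widehat\Z$, it follows that $G(x,y) = \zeta(xy)$, where
$\zeta(t) = G(1,t)$, and
\begin{equation}
g(k)\,g(l) = g(k+l)\,\zeta\big(-\ip{k}{l}\big), \quad k,l \in K.
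\tag{9.1}
\end{equation}

{\bf Step 3.} There are orthogonal $k,l \in K$ which form part of a basis. Indeed,
at each prime, take the first vector of a basis and a primitive combination of the
next two which is orthogonal to it. Given $s,t \in \widehat\Z$, the unimodularity
provides $w \in K$ with $\ip{k}{w} = -s$ and $\ip{l}{w} = -t$. Computing
$g(k)g(l)g(w)$ from (9.1) in two ways, we find that
$\zeta(s+t) = \zeta(s)\zeta(t)$. In addition,
$\zeta(t) = G(-1,-t) = \overline{\zeta(t)}$. Hence either $\zeta \equiv 1$, or
$\zeta(t) = (-1)^t$.

Recall that $g(k+xh+yh') = g(k)\,\zeta(xy)$ for $k \in K$. If $\zeta \equiv 1$,
this equality and (9.1) show that $g$ is a character. Let $\zeta(t) = (-1)^t$. By
(9.1), $\zeta(|k|^2) = |g(k)|^2 > 0$, so $|k|^2$ is even for all $k \in K$. Since
$|k+xh+yh'|^2 = |k|^2 + 2xy$, the lattice $L$ is even. Finally, for
$j = k+xh+yh'$,
$$
g(j)\,(-1)^{|j|^2/2} = g(k)\,(-1)^{|k|^2/2},
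$$
and by (9.1) the right-hand side is a character of $K$. This completes the proof.
\qed

\vskip4mm
{\bf Remarks.} In Section 8, the existence of a mixing measure was used beyond
(1.3) only when $\rho=1$, in which case $\mu$ has finite support. Hence, on a
rational torus of dimension $n \geq 5$, a measure without atoms is admissible
exactly when any two characters with orthogonal frequencies are independent.

We have not described the admissible measures on general rational tori of
dimensions $2$, $3$ and $4$. Nor have we determined which non-smooth measures of
type $a)$ in Theorem 6.2 are admissible.

\end{document}
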